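# One Meeting Suffices: A Short Proof of the Restart Sampling Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Restart sampling for diffusion models alternates large injections of noise with deterministic backward passes. Its main guarantee, due to Xu et al., bounds the Wasserstein error by a term that decays geometrically in the number of restarts, plus a term for solver and score errors. We give a short proof of this guarantee with the same constants. The original argument passes through an auxiliary process and a telescoping family of hybrid processes. We instead couple the sampler directly to the exact process, mirroring their noise until they first meet and sharing it afterwards. The reflection principle then gives the first term, and one application of Grönwall's inequality gives the second. The proof also replaces a bounded-support assumption, which Gaussian-smoothed data cannot satisfy, by an explicit tail term. The same idea shortens the companion analysis of SDE samplers.

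## 1 Introduction

Diffusion models generate data by solving a differential equation from a high noise level down to a low one, using a learned score [2, 3]. Errors accumulate along the way, and fresh noise can erase part of them. The Restart sampler of Xu, Deng, Cheng, Tian, Liu and Jaakkola [1] exploits this by repeatedly raising the noise level and returning along the ODE. Their main theorem ([1, Theorem 2], stated formally as [1, Theorem 4]) says that $K$ restarts multiply the bound on the initial error by $(1-\lambda)^K$, at the price of the error made in $K+1$ ODE passes.

Later work analyzes related samplers, including restarts on discrete state spaces [10], restarts of few-step generators with Lipschitz gain below one [11], and multistep consistency models [12]. Those results concern different settings. For the theorem of [1], the original proof is the only one we know. It follows a pattern familiar from the perturbation theory of Markov chains [6]: prove that one chain forgets its starting point, then exchange exact and approximate steps one at a time.

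We show that neither intermediate result is needed. Our tool is the mirror coupling of Lindvall and Rogers [5]. Coupling an exact process directly to an approximate one is also an established idea, used by Johndrow and Mattingly [7] under Doeblin-type conditions. The closest constructions are the sticky couplings of Eberle and Zimmer [8] and Durmus et al. [9]. These try to reunite the two processes whenever they separate, which requires the analysis of a dominating one-dimensional process. Our observation is that the Restart bound needs only the *first* meeting.

This paper makes three contributions. **(1)** We prove the Restart theorem, with its original constants, using two processes and one coupling (Sec 4.2; the complete proof is in Appendix A.1). **(2)** We do so without assuming bounded support (Sec 4.3). **(3)** We apply the same idea to the SDE bound of [1], improving its contraction factor but with a larger numerical constant in its second term (Appendix A.2). The Restart proof does not depend on this last part.

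## 2 Background on Diffusion Samplers

Let $p_t=p_0*\mathcal N(0,t^2I)$ be the data distribution on $\mathbb R^d$ at noise level $t$. Fix $0<t_{\min}<t_{\max}$ and write
$$\Delta=t_{\max}-t_{\min},\qquad \sigma^2=t_{\max}^2-t_{\min}^2 .$$
Adding independent $\mathcal N(0,\sigma^2I)$ noise carries $p_{t_{\min}}$ to $p_{t_{\max}}$. The exact ODE below, run with $t$ decreasing, carries $p_{t_{\max}}$ back to $p_{t_{\min}}$ [2]. A sampler uses a learned score $s_\theta$ on a time grid with steps of length at most $\delta$. It freezes the score at the grid point $u\ge t$ where the current step began:
$$(\mathrm{ODE})\quad dy_t=-t\,\nabla\log p_t(y_t)\,dt,\qquad\qquad (\mathrm{ODE}_\theta)\quad dx_t=-t\,s_\theta(x_u,u)\,dt .$$

Restart begins with $x^0_{t_{\max}}$ drawn from some law $\rho$, which carries the error accumulated so far. It then alternates two steps:
$$
\begin{aligned}
&\text{(backward pass)} & x^k_{t_{\min}}&=\mathrm{ODE}_\theta(x^k_{t_{\max}},\,t_{\max}\to t_{\min}),\\
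&\text{(forward step)} & x^{k+1}_{t_{\max}}&=x^k_{t_{\min}}+\xi_k ,
\end{aligned}
$$
with fresh noise $\xi_k\sim\mathcal N(0,\sigma^2I)$. Let $\mu_k$ be the law of $x^k_{t_{\min}}$. In particular, $\mu_0$ is the output of the plain ODE sampler.

Throughout, we make the regularity assumptions of [1]. For all $x,y\in\mathbb R^d$ and $t,t'\in[t_{\min},t_{\max}]$,
$$
\begin{aligned}
\|ts_\theta(x,t)-ts_\theta(x,t')\|&\le L_0|t-t'|, & \|ts_\theta(x,t)\|&\le L_1,\\
\|ts_\theta(x,t)-ts_\theta(y,t)\|&\le L_2\|x-y\|, & \|ts_\theta(x,t)-t\nabla\log p_t(x)\|&\le\epsilon .
\end{aligned}\tag{1}
$$
For a length scale $B>0$, set $\lambda=2Q\big(B/(2\sigma)\big)$, where $Q(a)=\Pr(\mathcal N(0,1)\ge a)$. Total variation distance is normalized to lie in $[0,1]$.

## 3 Explaining the auxiliary process

A coupling bounds total variation through the probability that two trajectories end at the same point. The learned and exact trajectories have different drifts, so they can separate again after meeting.

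Xu et al. handle this by inserting a third process, which has the exact initial law and the learned drift. They compare it with the sampler in total variation, using a maximal Gaussian coupling followed by shared noise (their Lemmas 1 and 7). They then compare it with the exact process in $W_1$. This second comparison uses a one-pass error bound (their Lemma 2), a Lipschitz bound for the discrete solver, and a telescoping sum over $K+1$ hybrid processes (their Lemma 3). The data-processing and triangle inequalities join the pieces.

The theorem, however, concerns $W_1$, for which the trajectories only have to end close together. So we ask: *how far can the learned and exact trajectories separate once they have met?* Under shared noise, the answer is at most the second term of the theorem. The separation is therefore already paid for, and the third process can be dropped.

## 4 Coupling Restart directly to its target

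### 4.1 Method

Alongside the sampler $x$, run a Restart process $y$ that starts from $p_{t_{\max}}$ and uses the exact ODE. It has law $p_{t_{\min}}$ after every pass. Regard each forward step as a Brownian motion run for time $\sigma^2$, and use two rules.

- **Before the first meeting,** the two Brownian paths are mirror images of each other.
- **After the first meeting,** they have the same increments, even if the trajectories have since separated.

### 4.2 Analysis

**Theorem 1 (Informal).** *Up to a term measuring the mass outside the ball of radius $B/2$, and for $(K+1)L_2\Delta=O(1)$,*
$$\underbrace{W_1(\mu_K,p_{t_{\min}})}_{\text{total error}}\le\underbrace{B(1-\lambda)^K\,TV(\rho,p_{t_{\max}})}_{\text{pairs that never meet}}+\underbrace{(K+1)\,O(\delta+\epsilon)\,\Delta}_{\text{pairs that have met}} .$$

*Proof sketch.* Mirrored Brownian paths that start within distance $B$ meet with probability at least $\lambda$, and there are $K$ attempts. After a meeting, forward steps leave $x-y$ unchanged. The remaining passes therefore act on the gap as one ODE run of length at most $(K+1)\Delta$, starting from gap zero. ∎

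The formal statement and full proof are in Appendix A.1. The elementary estimate on the difference of the drifts is the same as in [1, Lemma 2], and we rederive it. The auxiliary process, the total variation contraction lemma, the Lipschitz bound for the solver and the telescoping sum are all absent.

For the SDE sampler, [1, Lemma 5] builds a look-ahead process so that two discretized trajectories agree at a grid point and stay together. We do not need them to stay together, so this construction also disappears.

**Theorem 2 (Informal).** *Let $\nu$ be the output law of the discretized SDE sampler started from $\rho$, and let $U=BL_1/t_{\min}+L_1^2t_{\max}^2/t_{\min}^2$. Up to a tail term, and for $L_2\Delta=O(1)$,*
$$W_1(\nu,p_{t_{\min}})\le B\big(1-\lambda e^{-U/2}\big)\,TV(\rho,p_{t_{\max}})+O\big(\sqrt{\delta t_{\max}}+\epsilon\big)\,\Delta .$$

The formal version is in Appendix A.2. The corresponding bound in [1] has $e^{-U}$ in place of $e^{-U/2}$.

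### 4.3 Considerations on the support assumption

In [1], the true and simulated laws are assumed to be supported in the ball of radius $B/2$. The proof applies this to the Restart iterates and to the auxiliary process. Taken literally, the assumption cannot hold, because $p_t$ has full support for $t>0$. Our proof makes no use of this inconsistency. We allow arbitrary laws and track the tail
$$T(\mu)=\int_{\|x\|>B/2}\|x\|\,\mu(dx),$$
which vanishes under the support assumption.

The remaining hypotheses can be satisfied. For example, if $p_0\propto e^{-\|x\|}$, then $\|\nabla\log p_t\|\le1$, and every bounded Lipschitz $s_\theta$ satisfies (1) with finite constants. If $\rho$ also has a finite first moment, our tail terms are finite and, for fixed $K$, tend to zero as $B\to\infty$.

## 5 Conclusion and future direction

The two terms of the Restart bound correspond to the two outcomes of one coupling: either the sampler never meets the exact process, or it meets it and then drifts away at a controlled rate. This view gives a short proof and shows precisely where the scale $B$ enters.

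Like the original theorem, our result assumes a bounded drift and a uniformly accurate score, and $\lambda$ is very small when $B\gg\sigma$. It would be useful to extend the argument to scores that are accurate only on average.

## References

[1] Y. Xu, M. Deng, X. Cheng, Y. Tian, Z. Liu, T. Jaakkola. Restart sampling for improving generative processes. *NeurIPS*, 2023. arXiv:2306.14878.

[2] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

[3] T. Karras, M. Aittala, T. Aila, S. Laine. Elucidating the design space of diffusion-based generative models. *NeurIPS*, 2022.

[4] B. D. O. Anderson. Reverse-time diffusion equation models. *Stochastic Process. Appl.* 12, 1982.

[5] T. Lindvall, L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Ann. Probab.* 14, 1986.

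[6] D. Rudolf, N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli* 24, 2018.

[7] J. E. Johndrow, J. C. Mattingly. Coupling and decoupling to bound an approximating Markov chain. arXiv:1706.02040.

[8] A. Eberle, R. Zimmer. Sticky couplings of multidimensional diffusions with different drifts. arXiv:1612.06125.

[9] A. Durmus, A. Eberle, A. Enfroy, A. Guillin, P. Monmarché. Discrete sticky couplings of functional autoregressive processes. arXiv:2104.06771.

[10] W. Yuan, S. Jeong, A. Aghazadeh. On the error-correcting effects of stochasticity in discrete diffusion. arXiv:2605.26582.

[11] R. Wang. Stein-Bregman transport: a unified theory of diffusion, inductive moment matching and drifting. arXiv:2612.18959.

[12] A. Spagnoletti, A.-L. Haji-Ali, A. Almansa, A. Oliviero Durmus, E. Moulines, M. Pereyra. Iterating consistency models: stability, error bounds and noise schedules. arXiv:2610.03414.

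[13] I. Karatzas, S. E. Shreve. *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

[14] T. Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.

# Appendix

## A Proofs of the Wasserstein Bounds

Besides Grönwall's inequality and the transport property of the exact ODE, the Restart proof uses two textbook facts.

- **Total variation** [14]. Two laws can be coupled so that the samples differ with probability equal to their total variation distance.
- **Reflection principle** [5; 13, §2.6]. A Brownian motion started at distance $a$ from a hyperplane hits it by time $\sigma^2$ with probability $2Q(a/\sigma)$. Mirroring its path up to the hitting time, and leaving the rest unchanged, gives a Brownian motion started at the mirror point.

To handle tails, let $x\sim\mu$ and $y\sim\mu'$ be coupled in any way, with $T(\mu)+T(\mu')\le\tau$. For every event $N$,
$$\Pr(\|x-y\|>B)\le \frac{2\tau}{B},\qquad \mathbb E\big[\|x-y\|\mathbf 1_N\big]\le B\Pr(N)+\tau. \tag{2}$$
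The first bound is Markov's inequality, since $\|x-y\|>B$ forces $\|x\|$ or $\|y\|$ to exceed $B/2$. The second follows from $\|z\|\le B/2+\|z\|\mathbf 1\{\|z\|>B/2\}$, applied to $x$ and $y$.

### A.1 The Restart Bound

**Theorem 3 (Formal version of Theorem 1).** *Assume (1). Let $K\ge0$, $B>0$ and $\tau=T(p_{t_{\min}})+\max_{0\le k\le K}T(\mu_k)$. Then*
$$W_1(\mu_K,p_{t_{\min}})\le B(1-\lambda)^K\,TV(\rho,p_{t_{\max}})+R+3\tau,$$
*where*
$$R=e^{(K+1)L_2\Delta}\,(K+1)\big(\delta(L_2L_1+L_0)+\epsilon\big)\Delta .$$

Under the support assumption of [1] we have $\tau=0$, and this is exactly [1, Theorem 4]. The case $K=0$ gives the ODE bound of [1, Theorem 3].

**Proof.** *The coupling.* Draw $x^0_{t_{\max}}\sim\rho$ and $y^0_{t_{\max}}\sim p_{t_{\max}}$ so that they differ with probability $TV(\rho,p_{t_{\max}})$. In backward passes, $x$ follows $\mathrm{ODE}_\theta$ and $y$ follows the exact ODE. Write $x^k,y^k$ for their positions at $t_{\min}$ after pass $k$. Let
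$$N_k=\{x^j_{t_{\max}}\ne y^j_{t_{\max}}\text{ for all }0\le j\le k\}$$
be the event that no pass so far has started from a common point.

In the next forward step, $x$ follows a fresh Brownian motion from $x^k$ for time $\sigma^2$. On $N_k$, let $y$ follow the mirror image of this path in the hyperplane bisecting $x^k$ and $y^k$ until the two paths meet, and follow $x$ afterwards. (If $x^k=y^k$, they meet at once.) Outside $N_k$, give $y$ the same increments as $x$.

Conditionally on the past, each process receives $\mathcal N(0,\sigma^2I)$ noise. Hence $x^k\sim\mu_k$ and $y^k\sim p_{t_{\min}}$ for every $k$.

*Pairs that never meet.* On $N_k$, the paths meet in the next forward step with conditional probability $2Q\big(\|x^k-y^k\|/(2\sigma)\big)$. This is at least $\lambda$ when $\|x^k-y^k\|\le B$, so
$$\Pr(N_{k+1})\le(1-\lambda)\Pr(N_k)+\lambda\Pr(\|x^k-y^k\|>B).$$
By (2) and induction,
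$$\Pr(N_K)\le(1-\lambda)^K\,TV(\rho,p_{t_{\max}})+2\tau/B. \tag{3}$$

*Pairs that have met.* Consider a solver step that began at $u\ge t$. The speed of $x$ is $\|ts_\theta(x_u,u)\|\le\|us_\theta(x_u,u)\|\le L_1$, so $\|x_u-x_t\|\le\delta L_1$. Inserting $ts_\theta(x_u,t)$ and $ts_\theta(y_t,t)$ between the two drifts, (1) gives
$$\|ts_\theta(x_u,u)-t\nabla\log p_t(y_t)\|\le\delta L_0+L_2\|x_u-y_t\|+\epsilon. \tag{4}$$
The right side is at most $\kappa+L_2\|x_t-y_t\|$, where $\kappa=\delta(L_2L_1+L_0)+\epsilon$.

Outside $N_K$, some pass starts with $x=y$, and all later forward steps leave $x-y$ unchanged. Let $g(r)$ be the gap $\|x-y\|$ after a total backward time $r$, counted from the start of that pass and across all later passes. Then $g$ is absolutely continuous, $g(0)=0$, and $g'\le\kappa+L_2g$ almost everywhere. Grönwall's inequality gives $g(r)\le\kappa re^{L_2r}$. Since $r\le(K+1)\Delta$, we have $\|x^K-y^K\|\le R$ outside $N_K$.

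*Conclusion.* By (2),
$$W_1(\mu_K,p_{t_{\min}})\le\mathbb E\|x^K-y^K\|\le R+B\Pr(N_K)+\tau,$$
and (3) completes the proof. ∎

### A.2 The SDE Bound

We now index the processes by elapsed time $r\in[0,\Delta]$, and put $t=t_{\max}-r$. Let $\bar r\le r$ be the start of the current solver step, and put $u=t_{\max}-\bar r$. The discretized sampler and the exact reverse SDE are
$$
\begin{aligned}
dX_r&=2t\,s_\theta(X_{\bar r},u)\,dr+\sqrt{2t}\,dZ_r, & X_0&\sim\rho,\\
dY_r&=2t\,\nabla\log p_t(Y_r)\,dr+\sqrt{2t}\,dZ'_r, & Y_0&\sim p_{t_{\max}},
\end{aligned}
$$
where $Z,Z'$ are standard Brownian motions. Then $Y_\Delta\sim p_{t_{\min}}$ [2, 4]. Let $\nu$ be the law of $X_\Delta$.

**Theorem 4 (Formal version of Theorem 2).** *Assume (1). Let $U$ be as in Theorem 2, and let $\tau=\max\{T(\rho)+T(p_{t_{\max}}),\ T(\nu)+T(p_{t_{\min}})\}$. Then*
$$
\begin{aligned}
W_1(\nu,p_{t_{\min}})\le{}& B\big(1-\lambda e^{-U/2}\big)\,TV(\rho,p_{t_{\max}})\\
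&+2e^{2L_2\Delta}\Big(\epsilon+\delta L_0+L_2\big(2\delta L_1+\sqrt{2\delta d\,t_{\max}}\big)\Big)\Delta+3\tau .
\end{aligned}
$$

With $\tau=0$, this gives the SDE bound in the form of [1, Theorem 1]. We do not claim the explicit second term printed in [1, Theorem 3], which is smaller than ours by a factor between 2 and 4. The difference comes from the factor 2 in the SDE drift, which the proof of [1, Lemma 4] omits in its one-step displacement bound and in its Grönwall step.

**Proof.** *The coupling.* Draw $X_0,Y_0$ so that they differ with probability $TV(\rho,p_{t_{\max}})$. Put $D_r=\|X_r-Y_r\|$ and
$$\zeta=\inf\{r\in[0,\Delta]:D_r\le2\epsilon r\},\qquad \inf\emptyset=\infty .$$
Thus a meeting now means that the gap is within the allowance for score error accrued so far.

Before $\zeta$, set $n_r=(X_r-Y_r)/D_r$ and $dZ'_r=(I-2n_rn_r^\top)\,dZ_r$. From $\zeta$ on, set $dZ'_r=dZ_r$ and let $n_r$ be a fixed unit vector. On each solver step the coefficients are bounded, and locally Lipschitz away from $X=Y$, so the pair is well defined. By Lévy's characterization, $Z'$ is a Brownian motion.

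*Pairs that never meet.* Let $v(r)=t_{\max}^2-t^2$, and note that $v(r)\ge2t_{\min}r$. By Lévy's characterization again,
$$\beta_{v(r)}=\int_0^r\sqrt{2(t_{\max}-q)}\,\langle n_q,dZ_q\rangle$$
defines a one-dimensional Brownian motion $\beta$ on $[0,\sigma^2]$, independent of $(X_0,Y_0)$.

Before $\zeta$, the noise in $X-Y$ is parallel to $X-Y$, so Itô's formula for $D$ has no second-order term. The two drifts differ by at most $4L_1+2\epsilon$. With $c=L_1/t_{\min}$, we obtain for $r<\zeta$
$$0<D_r-2\epsilon r\le D_0+4L_1r+2\beta_{v(r)}\le 2\big(D_0/2+c\,v(r)+\beta_{v(r)}\big).$$

Put $a=B/2$. If $D_0\le B$ and $a+cv+\beta_v$ reaches zero by time $\sigma^2$, it follows that $\zeta\le\Delta$. By the first-passage density of Brownian motion with drift [13, §3.5.C], this hitting event has probability
$$\int_0^{\sigma^2}\frac{a\,e^{-(a+cv)^2/(2v)}}{\sqrt{2\pi v^3}}\,dv\ \ge\ e^{-ac-c^2\sigma^2/2}\int_0^{\sigma^2}\frac{a\,e^{-a^2/(2v)}}{\sqrt{2\pi v^3}}\,dv\ \ge\ \lambda e^{-U/2}.$$
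Here the last integral equals $2Q(a/\sigma)=\lambda$, and $ac+c^2\sigma^2/2\le U/2$. Since $\zeta=0$ when $D_0=0$, (2) yields
$$\Pr(\zeta=\infty)\le\big(1-\lambda e^{-U/2}\big)TV(\rho,p_{t_{\max}})+2\tau/B. \tag{5}$$

*Pairs that have met.* Put $J_r=\|X_r-X_{\bar r}\|$. For $\zeta\le r\le\Delta$ the noise cancels, and the pointwise estimate (4) gives
$$D_r\le2\epsilon\zeta+2\int_\zeta^r\big(\epsilon+\delta L_0+L_2J_q+L_2D_q\big)\,dq\le M+2L_2\int_\zeta^rD_q\,dq,$$
where $M=2(\epsilon+\delta L_0)\Delta+2L_2\int_0^\Delta J_q\,dq$. By Grönwall's inequality, $D_\Delta\le e^{2L_2\Delta}M$ on $\{\zeta\le\Delta\}$.

Within one step, the drift moves $X$ by at most $2\delta L_1$, and the noise has second moment at most $2\delta d\,t_{\max}$. Hence
$$\mathbb EJ_q\le2\delta L_1+\sqrt{2\delta d\,t_{\max}}. \tag{6}$$

*Conclusion.* By (2),
$$W_1(\nu,p_{t_{\min}})\le\mathbb ED_\Delta\le e^{2L_2\Delta}\,\mathbb EM+B\Pr(\zeta=\infty)+\tau,$$
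and (5) and (6) complete the proof. ∎
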